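\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{Arbitrage-free drifts and optimal volatility estimation in discrete time random field HJM models}
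\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine all real-world drifts for which a discrete time Heath--Jarrow--Morton model driven by a random field has an equivalent martingale measure. For a large class of fields, Gaussian or not, such a measure exists if and only if the one-period bond returns are almost surely bounded in the maturity. For the autoregressive field of G\'all, Pap and van Zuijlen, an explicit growth test thus replaces the drift equation. For Gaussian fields we also find which moments a pricing kernel can have. Finally, we obtain the minimax rate for estimating the parameters of the stable autoregressive field from $n$ dates and $n$ maturities when the kernel is known up to a Hansen--Jagannathan distance $\vare\in[0,1]$. The known rate $1/n$ persists only if $\vare$ is exponentially small. For fixed $\vare>0$ the optimal rate is $\log\log n/\log n$.
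\end{abstract}

\section{Introduction}

This paper asks what absence of arbitrage implies for the real-world drift of a discrete time Heath--Jarrow--Morton (HJM) type model driven by a random field, and what the answer means for estimation. G\'all, Pap and van Zuijlen \cite{GPZ} derive a drift equation from a parametric discount factor, and in \cite{GPZ14} they build their likelihood on this equation. They name misspecification, other market prices of risk and other fields as subjects for further work. To treat these subjects one has to know which drifts remain possible when the form of the discount factor is not prescribed.

We begin with the market. Trading takes place at the times $k\in\ZZ_+$ on a filtered probability space $(\Omega,\cF,(\cF_k),\PP)$. The set $\TT$ of times to maturity is $\ZZ_+$ or $\RR_+$. The zero coupon bond prices $P_{k,k+x}$, $x\in\TT$, are positive, $\cF_k$-measurable and continuous in $x$, and $P_{k,k}=1$. The discounted one-period returns and their logarithms are
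\[
 R_k(x):=\frac{P_{k-1,k}\,P_{k,k+x}}{P_{k-1,k+x}},\qquad Y_k(x):=\log R_k(x),\qquad k\in\NN,\ x\in\TT .
\]
Note that $R_k(0)=1$. A \emph{pricing kernel} for period $k$ is an $\cF_k$-measurable $Z_k>0$ such that
\[
 \EE\big(Z_kR_k(x)\mid\cF_{k-1}\big)=1\qquad\text{for all }x\in\TT .
\]
This says that the discount factors $M_0:=1$, $M_k:=M_{k-1}P_{k-1,k}Z_k$ turn all bond prices into martingales. We call the market \emph{arbitrage-free} if every period has a pricing kernel, that is, if there is an equivalent martingale measure on every finite horizon.

Our main example is the autoregressive model of \cite{GPZ,GPZ14}. There $\TT=\ZZ_+$ and $P_{k,k+\ell}=\exp\{-\sum_{j<\ell}f_{k,j}\}$. The initial forward rates $f_{0,\ell}$ are given, and
\begin{equation}\label{model}
 X_{k,\ell}:=f_{k,\ell}-f_{k-1,\ell+1}=\mu_{k,\ell}+\beta\sum_{i=0}^{\ell}\varrho^{\ell-i}\eta_{k,i},\qquad k\in\NN,\ \ell\in\ZZ_+ .
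\end{equation}
Here $\beta>0$, $\varrho\in\RR$, the $\eta_{k,i}$ are independent standard normal variables, $\cF_k=\sigma(\eta_{j,i}:j\leq k,\ i\geq0)$, and the drift $\mu_{k,\ell}$ is any $\cF_{k-1}$-measurable variable. Then $Y_k(\ell)=G_{k,\ell}-c_{k,\ell}$, where
\[
 G_{k,\ell}:=-\beta\sum_{i<\ell}(1+\varrho+\dots+\varrho^{\ell-i-1})\eta_{k,i},\qquad c_{k,\ell}:=\sum_{j<\ell}\mu_{k,j}.
\]
Write $v_\ell:=\Var G_{k,\ell}$. The kernel postulated in \cite{GPZ14} is
\[
 Z_k^{\bb}:=\exp\Big\{\xi_k-\frac12\Var\xi_k\Big\},\qquad \xi_k:=\sum_{j=0}^Jb_j\sum_{i=0}^j\varrho^{j-i}\eta_{k,i},
\]
with $\bb\in\RR^{J+1}$. It is a pricing kernel exactly when the \emph{drift equation}
\begin{equation}\label{hjm}
 c_{k,\ell}=\tfrac12v_\ell+\Cov(G_{k,\ell},\xi_k),\qquad\ell\in\ZZ_+,
\end{equation}
holds. Under \eqref{hjm} with $|\varrho|<1$, it is shown in \cite{GPZ14} that the maximum likelihood estimator of $(\beta,\varrho)$ is asymptotically normal with rate $1/n$ when the numbers of dates and maturities are of order $n$.

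Our first goal is a necessary and sufficient condition for absence of arbitrage, for general fields. In the stable autoregressive model the threshold for $c_{k,\ell}$ turns out to be of order $\sqrt{\ell\log\log\ell}$, whereas \eqref{hjm} is of order $\ell$, and every larger drift is allowed. Our second goal is to find how much of \eqref{hjm} is restored by moment conditions on the kernel. Our third goal is the optimal rate of estimation of $(\beta,\varrho)$ when $Z_k^{\bb}$ is only approximately a pricing kernel.

We now turn to earlier work. In continuous time Brownian models the drift equation is necessary, by Girsanov's theorem. See \cite{HJM}, and \cite{Gol,Ken,SS} for random fields. In discrete time with finitely many bonds and returns of full support, every drift is arbitrage-free by the Dalang--Morton--Willinger theorem \cite{DMW}. With infinitely many assets, Cuchiero, Klein and Teichmann \cite{CKT} characterise the existence of a separating measure by the absence of asymptotic free lunches, and show that this need not give a martingale measure. Klein, Schmidt and Teichmann \cite{KST} obtain local martingale measures for bond markets with locally bounded prices. These criteria are stated in terms of closures of sets of trading gains. The known explicit restriction at long maturities is that long rates cannot fall. This is due to Dybvig, Ingersoll and Ross \cite{DIR}, and was refined by Kardaras and Platen \cite{KP}. It is only a necessary condition. We are not aware of an earlier description of all arbitrage-free drifts in a discrete time random field model.

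On the statistical side, \cite{GPZ14} and the local asymptotic normality results of F\"ul\"op and Pap \cite{FP} assume the drift equation. The closest result to our rate theorem is that of Kotekal \cite{Kot}, who found the rate $\log\log n/\log n$ for the variance of $n$ independent normal variables with bounded unknown means. We use the moment matching and moment estimation methods of that paper and of Wu and Yang \cite{WY}.

Section \ref{results} states the results and Section \ref{disc} discusses them. The theorems are proved in Appendix A. Appendix B contains the lemmas that do not depend on the interest rate model.

\section{Criteria and results}\label{results}

Fix a period $k$. We call a function $h$ an \emph{admissible shift} if the conditional laws of $Y_k$ and $Y_k+h$ given $\cF_{k-1}$ are a.s.\ equivalent. Our basic assumption expresses that every part of the curve carries some noise of its own.
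\begin{itemize}
\item[(A)] Every smooth $h$ on $\RR_+$ which vanishes at $0$ and is constant outside a bounded interval is an admissible shift.
\end{itemize}
For the pathwise criterion we need one of two further conditions.
\begin{itemize}
\item[(B1)] $\TT=\ZZ_+$, and $h(x)=2\log(1+x)$ is an admissible shift.
\item[(B2)] Given $\cF_{k-1}$, the process $Y_k$ is Gaussian, and its increments over non-overlapping intervals are non-negatively correlated.
\end{itemize}
None of these conditions involves the drift. By Lemma \ref{shift}, (A) and (B1) hold if $Y_k$ is conditionally a Gaussian sequence whose centred part $G$ satisfies, for some $\alpha>0$ and all finitely supported $(a_j)$,
\begin{equation}\label{nondeg}
 \Var\sum_ja_j(G_{j+1}-G_j)\geq\alpha\sum_ja_j^2 .
\end{equation}
Model \eqref{model} satisfies \eqref{nondeg} for every real $\varrho$, with $\alpha=\beta^2/(1+|\varrho|)^2$. By Shepp's theorem \cite{She}, the law of an i.i.d.\ sequence with positive density and finite Fisher information is equivalent to all its translates by square summable sequences. So (A) and (B1) hold for any field once an independent sequence of this kind is added to the forward rate increments. For $\TT=\RR_+$, (A) and (B2) hold when the centred forward rate increment is a stationary Ornstein--Uhlenbeck process in the maturity.

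\begin{theorem}\label{main}
Under \textup{(A)} the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] Period $k$ has a pricing kernel.
\item[\textup{(ii)}] $\sum_{j\geq1}a_jR_k(x_j)<\infty$ a.s.\ for all $x_j\in\TT$ and all $\cF_{k-1}$-measurable $a_j\geq0$ with $\sum_ja_j\leq1$.
\end{itemize}
Both are implied by
\begin{itemize}
\item[\textup{(iii)}] $\sup_{x\in\TT}R_k(x)<\infty$ a.s.
\end{itemize}
If \textup{(B1)} or \textup{(B2)} holds as well, then all three are equivalent.
\end{theorem}

Thus, if there is no kernel, some portfolio of long positions has cost at most one and, with positive probability, infinite value one period later.

\begin{corollary}\label{test}
In model \eqref{model} let $c_{k,\ell}=\varphi_\ell\sqrt{v_\ell}$ for all large $\ell$, where $1\leq\varphi_1\leq\varphi_2\leq\dots$ are constants. The market is arbitrage-free if and only if
\[
 \begin{cases}
 \sum_\ell\ell^{-1}\varphi_\ell\,\ee^{-\varphi_\ell^2/2}<\infty&\text{when }-1\leq\varrho<1,\\[1mm]
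 \sum_\ell\ell^{-1}\ee^{-\varphi_\ell^2/2}<\infty&\text{when }\varrho=1,\\[1mm]
 \varphi_\ell\to\infty&\text{when }|\varrho|>1.
 \end{cases}
\]
\end{corollary}

Next consider one period with trivial past and returns $R_\ell=\exp\{G_\ell-c_\ell\}$, $\ell\in\ZZ_+$. Let $G$ be any centred Gaussian sequence satisfying \eqref{nondeg}, with $G_0=c_0=0$ and $v_\ell:=\Var G_\ell$. Call a sequence $(u_\ell)$ \emph{negligible} if
\[
 \sup_{\ell,m}\big(|u_\ell-u_m|-\delta\Var(G_\ell-G_m)\big)<\infty\qquad\text{for every }\delta>0 .
\]
Bounded sequences, sequences whose increments tend to zero, and the risk term in \eqref{hjm} are negligible. For $p\in\RR\setminus[0,1]$ put
\[
 q:=\frac{p}{p-1},\qquad S_p:=\sum_{\ell\geq0}\exp\Big\{p\Big(c_\ell-\frac q2v_\ell\Big)\Big\}.
\]

\begin{theorem}\label{moments}
\begin{itemize}
\item[\textup{(a)}] If a pricing kernel $Z$ has $\EE Z^p<\infty$, then $S_p<\infty$.
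\item[\textup{(b)}] Let $c_\ell=\kappa v_\ell/2+u_\ell$, with $\kappa>0$ and $(u_\ell)$ negligible. Then there is a single pricing kernel $Z$ such that $\EE Z^p<\infty$ for every $p$ with $S_p<\infty$.
\item[\textup{(c)}] A pricing kernel bounded away from $0$ and $\infty$ exists if and only if the sequence $c_\ell-v_\ell/2$ is bounded.
\item[\textup{(d)}] Let $c$ be any arbitrage-free drift, and let
\[
 q_*:=\inf\Big\{t>1:\liminf_{\ell\to\infty}\EE\big(R_\ell^t\,;\,R_\ell=\sup\nolimits_mR_m\big)>0\Big\}\in[1,\infty].
\]
For $p>1$, there is a pricing kernel in $L^p$ if $q>q_*$, and there is none if $q<q_*$.
\end{itemize}
\end{theorem}

We return to model \eqref{model}. As in \cite{GPZ14}, the sample is $(f_{k,\ell})_{1\leq k\leq K_n,\,0\leq\ell\leq L_n}$, where $K_n=Kn+o(n)$, $L_n=Ln+o(n)$ and $K,L>0$. Let $\Theta\subset(0,\infty)\times(-1,1)$ be compact with non-empty interior, and let $\mathcal B\subset\RR^{J+1}$ be compact and non-empty. For $\theta=(\beta,\varrho)\in\Theta$, consider all drifts for which there are pricing kernels $Z_k$ and a vector $\bb\in\mathcal B$ with
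\begin{equation}\label{HJ}
 \EE\big((Z_k-Z_k^{\bb})^2\mid\cF_{k-1}\big)\leq\vare^2\qquad\text{a.s.\ for all }k .
\end{equation}
Let $\cP(\theta,\vare)$ be the set of the resulting laws of the forward rates. Condition \eqref{HJ} bounds the specification error of $Z_k^{\bb}$ in the sense of Hansen and Jagannathan \cite{HJa}, and $\vare=0$ gives the model of \cite{GPZ14}. For $0<\vare\leq1$ put
\begin{gather*}
 j_n:=\frac{\log n}{\log(\vare^{-1}\log n)},\qquad
 m_n:=\min\Big\{n,\ \log\Big(\ee+\frac1{n\vare^4}\Big)\Big\},\\
 r_n(\vare):=\frac{\vare^2}{\max\{1,j_n\}}+\frac1{\sqrt{nm_n}} .
\end{gather*}
For $\vare=0$ put $j_n:=0$ and $m_n:=n$, so that $r_n(0)=1/n$.

\begin{theorem}\label{rate}
There are constants $C$ and $n_0$ such that for all $n\geq n_0$ and all $\vare\in[0,1]$,
\[
 C^{-1}r_n(\vare)\leq\inf_T\ \sup_{\theta\in\Theta}\ \sup_{P\in\cP(\theta,\vare)}\EE_P|T-\theta|\leq Cr_n(\vare),
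\]
where the infimum is over all estimators based on the sample.
\end{theorem}

\section{Discussion of the results}\label{disc}

Theorem \ref{main} shows that absence of arbitrage restricts the drift only from below and only at infinite maturity. In the stable model, $c_{k,\ell}=\lambda\sqrt{2v_\ell\log\log\ell}$ is arbitrage-free exactly when $\lambda>1$. The reason is that a mixture of exponential kernels is again a positive density, while the drifts \eqref{hjm} are not closed under the corresponding operation.

The theorem also gives a converse to the result of \cite{DIR}. Suppose that the long yields $-\lim_xx^{-1}\log P_{k,k+x}$ are finite and strictly increasing in $k$. Then (iii) holds, so under (A) the market is arbitrage-free whatever the rest of the curve does. Condition (ii) is a long-only viability condition of the kind used in \cite{KP}. In general such a condition is strictly weaker than the existence of a martingale measure \cite[Section 3.3]{KP}, and (A) closes this gap.

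By Theorem \ref{moments}, finite variance of the kernel does not restore the drift equation. The drift $\kappa v_\ell/2$ has a square integrable kernel exactly when $0<\kappa<2$. What does force $c_\ell=v_\ell/2+O(1)$ is a two-sided bound on the kernel, which is the gain--loss restriction of Bernardo and Ledoit \cite{BL}. The proof uses that the returns, suitably normalised, live on almost disjoint events. For products of independent variables, norm inequalities expressing this were proved in \cite{DLNT}.

Theorem \ref{rate} shows that the rate of \cite{GPZ14} is optimal in the model of that paper, and that it survives only when $\log(1/\vare)$ is at least of order $n$. For $\vare=n^{-a}$ the rate is $n^{-2a}$ if $0<a\leq1/4$, and $(n\log n)^{-1/2}$ if $a>1/4$. For fixed $\vare>0$ it is $\log\log n/\log n$. In this last case the whole curve gives no better rate than its two shortest maturities.

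The loss needs both a time-varying drift and a kernel that is not exponential in the innovations. Indeed, inequality \eqref{est} below gives the rate $1/n$ for any deterministic drift that is constant in time. It also gives this rate if $Z_k$ is proportional to $\exp\sum_i\lambda_{k,i}\eta_{k,i}$, with $\cF_{k-1}$-measurable $\lambda_{k,i}$ and $\sum_i\lambda_{k,i}^2$ uniformly bounded, since the risk term of the drift is then bounded in $\ell^2$. So the benefit of observing many maturities comes from such structural assumptions, which absence of arbitrage does not supply.

\vskip5mm
\noindent{\em Related models and future work\nopagebreak}
\vskip2mm

Finite factor models without idiosyncratic noise do not satisfy (A) and are not covered. Some condition like (B1) or (B2) is needed for the necessity of (iii). For example, let $Y(\ell)=\zeta_0+\zeta_\ell-1$, $\ell\geq1$, with independent standard normal $\zeta_\ell$. Then (A) holds and $Z=1$ is a kernel, but the returns are unbounded. Theorem \ref{rate} concerns the limit in which the longest maturity grows, and its estimators use the value of $\vare$. We have not addressed sharp constants or adaptation to an unknown $\vare$.

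\section*{Appendix A: Proofs of the main results}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}

The letter $C$ denotes constants which may change from line to line.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
We drop the index $k$ and write $\cG:=\cF_{k-1}$. Clearly (iii) implies (ii). Also (i) implies (ii), since $\EE(Z\sum_ja_jR(x_j))\leq1$.

\emph{From \textup{(ii)} to bounded conditional means.} The finite sums of the form in (ii) make up a convex set $\mathcal C$. This set is bounded in probability. Otherwise there are $V_i\in\mathcal C$ with $\inf_i\PP(V_i>4^i)>0$, and $\sum_i2^{-i}V_i$ contradicts (ii).

A convex set of non-negative variables that is bounded in probability is bounded in $L^1$ under some equivalent measure with bounded density \cite[Lemma 2.3]{BS}. Let $Z'$ be such a density, and let $(x_j)$ be dense in $\TT$. Take for $a_j$ the indicator that $j$ is the first index maximising $\EE(Z'R(x_j)\mid\cG)$ over $j\leq N$. Letting $N\to\infty$, we get
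\[
 \EE\sup_j\EE(Z'R(x_j)\mid\cG)<\infty .
\]
Choose constants $\delta_j>0$ such that $S:=\sum_j\delta_j\max_{x\leq j}R(x)<\infty$ a.s. Put $Z'':=Z'/(1+S)$, and let $\QQ$ have density $Z''/\EE(Z''\mid\cG)$. Let $\nu$ be a regular conditional law of $Y$ given $\cG$ under $\QQ$. It is a.s.\ equivalent to the conditional law under $\PP$. The function
\[
 g(x):=\int\ee^{y(x)}\,\nu(dy)
\]
is a.s.\ positive, continuous by dominated convergence, and bounded, and $g(0)=1$.

\emph{Construction of the kernel.} The positive smooth functions that are constant outside a bounded interval form a separable set in the supremum norm. Fix a dense sequence in this set. Put $u_0:=1/g$, so that $\inf u_0>0$. Given a continuous $u_{j-1}$ with positive infimum, let $\phi_j$ be the first member of the sequence for which $u_j:=u_{j-1}-\phi_j$ satisfies
\[
 \inf_{\TT}u_j>0,\qquad\max_{\TT\cap[0,j]}u_j<1/j .
\]
Such a member exists. Indeed, both conditions are open, and they are met by a function that lies slightly below $u_{j-1}$ on $[0,j]$ and then drops quickly to a small constant. The $\phi_j$ are $\cG$-measurable, take countably many values, and satisfy $\sum_j\phi_j=1/g$.

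Let $\nu_j$ be the translate of $\nu$ by $\log(\phi_j/\phi_j(0))$, and put $\nu':=\sum_j\phi_j(0)\nu_j$. By (A), $\nu'$ is a.s.\ equivalent to $\nu$. Moreover
\[
 \int\ee^{y(x)}\,\nu'(dy)=g(x)\sum_j\phi_j(x)=1,\qquad x\in\TT .
\]
The measure $\PP(d\omega)\nu'(\omega,dy)$ on the product of $(\Omega,\cG)$ and the path space is equivalent to the law of $(\omega,Y(\omega))$. If $z$ is its density, then $z(\omega,Y(\omega))$ is a pricing kernel. So (ii) implies (i).

\emph{Necessity of \textup{(iii)} under \textup{(B1)}.} Let $h(x)=2\log(1+x)$. By (ii), $Y$ lies a.s.\ in the set $\{y:\sup(y-h)<\infty\}$. Hence so does $Y+h$, which is (iii).

\emph{Necessity of \textup{(iii)} under \textup{(B2)}.} We work with the conditional law at a fixed $\omega$. Write $Y=G-c$ with $G$ centred, and $v(x):=\Var G(x)$. By (i) at rational points and Fatou's lemma, there is an equivalent law under which each $R(x)$ has mean at most one. By (B2), for $x\leq x'$,
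\begin{equation}\label{pos}
 \Cov(G(x),G(x'))\geq v(x),\qquad\Var(G(x')-G(x))\leq v(x')-v(x).
\end{equation}
Consider the non-empty sets among $I_j:=\{x:j\leq v(x)<j+1\}$, $j\in\ZZ_+$. On $I_j$ the function $c$ is bounded below, for otherwise $R$ would tend to infinity in probability along a sequence. Choose $x_j\in I_j$ with $c(x_j)\leq\inf_{I_j}c+1$, and put $O_j:=\sup_{x\in I_j}(G(x)-G(x_j))$.

By \eqref{pos} and the Sudakov--Fernique comparison with Brownian motion, $\EE O_j\leq1$. Borell's inequality then gives $\PP(O_j>1+t)\leq\ee^{-t^2/2}$ (see \cite[Chapter 2]{AT} for both inequalities). Hence $\sup_j(O_j-\log(2+j))<\infty$ a.s. Also $\sum_j(2+j)^{-2}R(x_j)<\infty$ a.s. Since $Y\leq Y(x_j)+O_j+1$ on $I_j$, we obtain
\begin{equation}\label{logs}
 \sup_x\big(Y(x)-3\log(2+v(x))\big)<\infty\qquad\text{a.s.}
\end{equation}
If $v$ is bounded we are done. Otherwise let $z_i$ be the first point with $v(z_i)\geq2^i$. The series $\xi:=\sum_{i\geq1}G(z_i)/v(z_i)$ converges in $L^2$, and \eqref{pos} gives
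\[
 h(x):=\Cov(G(x),\xi)\geq\#\{i\geq1:2^i\leq v(x)\}\geq\log(2+v(x))-2 .
\]
By the Cameron--Martin theorem, \eqref{logs} also holds with $Y+3h$ in place of $Y$. This gives (iii).
\proofend

\noindent\textbf{Proof of Corollary \ref{test}.}
By Theorem \ref{main} we must decide whether $G_\ell-\varphi_\ell\sqrt{v_\ell}$ is a.s.\ bounded above. For $\varrho\neq1$,
\begin{equation}\label{dec}
 G_\ell=\frac{\beta}{1-\varrho}\Big(\sum_{i<\ell}\varrho^{\ell-i}\eta_i-\sum_{i<\ell}\eta_i\Big).
\end{equation}
If $|\varrho|>1$, it follows that $G_\ell/\sqrt{v_\ell}=(\operatorname{sgn}\varrho)^\ell\zeta+o(1)$ a.s., with $\zeta$ standard normal. This settles the explosive case.

Let $|\varrho|\leq1$. We use the following theorem of Qualls and Watanabe \cite{QW}. Let $V$ be a continuous centred stationary Gaussian process whose covariance is $1-C|u|^a+o(|u|^a)$ near zero, with $C>0$ and $0<a\leq2$, and decays at least polynomially. Let $\psi$ be positive and non-decreasing. Then the probability that $V(u)>\psi(u)$ for arbitrarily large $u$ is $0$ or $1$ according as $\int^\infty\psi^{2/a-1}\ee^{-\psi^2/2}\,du$ converges or diverges.

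For $\ell$ of a fixed parity there is, on an enlarged space, such a process with
\begin{equation}\label{appr}
 G_\ell/\sqrt{v_\ell}=V(\log t)+O(\ell^{-1/3})\quad\text{a.s., uniformly in }t\in[\ell,\ell+2].
\end{equation}
To see this, embed the partial sums of the relevant $-\eta_i$ in a Brownian motion $B$. Its oscillation on $[\ell,\ell+2]$ is a.s.\ $O(\log\ell)$.
\begin{itemize}
\item If $|\varrho|<1$, the first sum in \eqref{dec} is a.s.\ $O(\log\ell)$, and $v_\ell=\beta^2\ell/(1-\varrho)^2+O(1)$. Take $V(\log t)=B(t)/\sqrt t$, so that $a=1$.
\item If $\varrho=-1$, then $G_\ell=\beta B(\lceil\ell/2\rceil)$. Take $V(\log t)=B(t/2)/\sqrt{t/2}$, so that $a=1$.
\item If $\varrho=1$, then $G_\ell=\beta\sum_{j\leq\ell}B(j)$. Take $V(\log t)=\sqrt3\,t^{-3/2}\int_0^tB(s)\,ds$. Its covariance is $(3\ee^{-|u|/2}-\ee^{-3|u|/2})/2$, so that $a=2$.
\end{itemize}
Put $\psi(\log t):=\min\{\varphi_{\lfloor t\rfloor},\log t\}$. If the series in the corollary converges, then $\psi\to\infty$ and the integral converges for $\psi-1/\psi$. By \eqref{appr}, $G_\ell\leq\varphi_\ell\sqrt{v_\ell}$ for all large $\ell$.

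If the series diverges, then $V>\psi+1/\psi$ at arbitrarily large points $\log t$. Since $V(u)\leq u$ eventually, $\psi(\log t)=\varphi_{\lfloor t\rfloor}$ at these points. By \eqref{appr}, $G_\ell-\varphi_\ell\sqrt{v_\ell}\geq\sqrt{v_\ell}/(2\log\ell)$ infinitely often.
\proofend

\noindent\textbf{Proof of Theorem \ref{moments}.}
(a) We use the notation of Lemma \ref{peak} for the sequence $qG$. Then
\[
 y_\ell:=\exp\{c_\ell-qv_\ell/2\}=\EE\big(ZN_\ell^{1/q}\big).
\]
If $p>1$, H\"older's inequality on each event $\{\tau=m\}$ gives
\[
 y_\ell\leq\sum_m\EE(Z^p;\tau=m)^{1/p}\,\PP_\ell(\tau=m)^{1/q}.
\]
The last factor decays geometrically in $|\ell-m|$, so Young's convolution inequality yields $S_p=\sum_\ell y_\ell^p\leq C\,\EE Z^p$.

If $p<0$, then $0<q<1$. Choose $r$ with $\PP_\ell(|\tau-\ell|\leq r)\geq1/2$ for all $\ell$. Writing $N_\ell=(ZN_\ell^{1/q})^qZ^{-q}$, we get from H\"older's inequality
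\[
 1/2\leq y_\ell^q\,\EE(Z^p;|\tau-\ell|\leq r)^{1-q}.
\]
Thus $y_\ell^p\leq C\,\EE(Z^p;|\tau-\ell|\leq r)$, and we sum over $\ell$.

(b) Now use the notation of Lemma \ref{peak} for $\kappa G$, so that $R_\ell=N_\ell^{1/\kappa}\ee^{-u_\ell}$. Put
\[
 Z_*:=N_\tau/R_\tau=N_\tau^{1-1/\kappa}\ee^{u_\tau}.
\]
With $t:=\min\{1/\kappa,1/2\}$ we have, uniformly in $m$,
\[
 \EE Z_*R_m=\sum_\ell\ee^{u_\ell-u_m}\EE_\ell\big((N_m/N_\ell)^{1/\kappa};\tau=\ell\big)
 \leq\sum_\ell\ee^{u_\ell-u_m-t(1-t)d_{\ell,m}/2}\leq C .
\]
Let $W_\ell:=Z_*\one_{A_\ell}/\PP_\ell(A_\ell)$. Then $\EE W_\ell R_\ell=1$, and for $m\neq\ell$,
\[
 \EE W_\ell R_m\leq\exp\{u_\ell-u_m-(s+d_{\ell,m}/4)/\kappa\}.
\]
For large $s$, Lemma \ref{glue} applies with a small multiple of $Z_*$ as $Z_0$. The $A_\ell$ are disjoint and $\inf_\ell\PP_\ell(A_\ell)>0$. Hence the resulting kernel satisfies $C^{-1}Z_*\leq Z\leq CZ_*$.

With $w:=p(1-1/\kappa)$ we have
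\[
 \EE Z_*^p=\sum_\ell\ee^{pu_\ell}\EE(N_\ell^w;\tau=\ell),\qquad S_p=\sum_\ell\ee^{pu_\ell+p(\kappa-q)v_\ell/2}.
\]
Here $u_\ell=o(v_\ell)$ and $v_\ell\geq\alpha\ell$. Also $w-1=(p-1)(\kappa-q)/\kappa$ has the sign of $p(\kappa-q)$. So $S_p<\infty$ forces $w\leq1$. If $w=1$, then $\EE Z_*^p\leq S_p$. If $w<1$, put $w':=\max\{w,1/2\}$. Since $N_\tau\geq1$,
\[
 \EE(N_\ell^w;\tau=\ell)\leq\EE N_\ell^{w'}=\ee^{-w'(1-w')\kappa^2v_\ell/2},
\]
and again $\EE Z_*^p<\infty$.

(c) Necessity follows from $\ee^{c_\ell-v_\ell/2}=\EE(Z\ee^{G_\ell-v_\ell/2})$. For sufficiency take $\kappa=1$ in (b), so that $Z_*=\ee^{u_\tau}$.

(d) For $i\in\{-1,0,1\}$ let
\[
 D_\ell^i:=\big\{R_m\leq(16(m-\ell)^2)^{-i}R_\ell\text{ for all }m\neq\ell\big\}.
\]
For $\ell\geq1$ define $h_\ell:=\log(16\ell^2)$, and $h_m:=h_\ell-\log(16(m-\ell)^2)$ for $m\neq\ell$. Then $h_0=0$, and $\sum_m(h_{m+1}-h_m)^2$ is bounded in $\ell$. The shift $G\mapsto G+h$ multiplies $R_\ell$ by $16\ell^2$ and carries $D_\ell^i$ onto $D_\ell^{i+1}$. So for $0<t<t'$ and $i\in\{-1,0\}$, Lemma \ref{shift} gives
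\begin{equation}\label{step}
 \ell^2\big\|R_\ell\one_{D_\ell^i}\big\|_t\leq C_{t,t'}\big\|R_\ell\one_{D_\ell^{i+1}}\big\|_{t'} .
\end{equation}

Suppose that $Z\in L^p$ is a kernel. Outside $D_\ell^{-1}$ we have $R_\ell\leq\sum_{m\neq\ell}R_m/(16(m-\ell)^2)$, and these coefficients sum to less than $1/4$. Therefore
\[
 3/4\leq\EE(ZR_\ell;D_\ell^{-1})\leq\|Z\|_p\big\|R_\ell\one_{D_\ell^{-1}}\big\|_q .
\]
By \eqref{step}, $q_*\leq q$.

Conversely, let $q>q_*$. By Theorem \ref{main} and (B1), $\sup_m(1+m)^2R_m<\infty$ a.s. A shift that raises $G_\ell$ by a large constant relative to all other coordinates then shows that $\PP(D_\ell^1)>0$ for every $\ell$. Put
\[
 W_\ell:=R_\ell^{q-1}\one_{D_\ell^1}\big/\EE(R_\ell^q;D_\ell^1),\qquad Z_0:=1/(4\sup\nolimits_mR_m).
\]
By \eqref{step}, $\|W_\ell\|_p=\|R_\ell\one_{D_\ell^1}\|_q^{-1}=O(\ell^{-2})$. Lemma \ref{glue} now gives a kernel in $L^p$.
\proofend

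\noindent\textbf{Proof of Theorem \ref{rate}.}
Constants in this proof do not depend on $n$, on $\vare$ or on the law. Let $c_\ell^\theta$ and $\mu_\ell^\theta$ denote the drift given by \eqref{hjm}, with $\bb$ suppressed. The variables $X_{k,\ell}$, $k\leq K_n$, $\ell<L_n$, are observed.

\emph{Upper bound.} We have $\ee^{c_{k,\ell}}=\EE(Z_k\ee^{G_{k,\ell}}\mid\cF_{k-1})$, and the same holds for $c_\ell^\theta$ and $Z_k^{\bb}$. By \eqref{HJ} and the Cauchy--Schwarz inequality,
\[
 |\ee^{c_{k,\ell}}-\ee^{c_\ell^\theta}|\leq\vare\ee^{v_\ell}.
\]
By Jensen's inequality, $c_{k,\ell}\geq\EE(Z_kG_{k,\ell}\mid\cF_{k-1})\geq-C\sqrt{v_\ell}$, and likewise for $c_\ell^\theta$. Since $v_\ell\leq C\ell$, the deviations $\delta_{k,\ell}:=\mu_{k,\ell}-\mu_\ell^\theta$ satisfy
\begin{equation}\label{dev}
 \sum_{\ell\leq m}\delta_{k,\ell}^2\leq\vare^2\ee^{C_0m},\qquad m\geq1,
\end{equation}
for some constant $C_0>0$.

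Let $1\leq m<L_n$, and let the constant $\Delta^2$ bound the left side of \eqref{dev} for all $k$. Write $X^\circ:=X-\mu$. For $i,j\in\{0,1\}$, let $s_{ij}$ be the average over $1\leq\ell\leq m$ of the empirical covariances in $k$ of $X_{k,\ell-i}$ and $X_{k,\ell-j}$. Let $\sigma_{ij}$ be the same average of the true covariances of $X^\circ$. Then
\[
 \sigma_{01}=\varrho\sigma_{11},\qquad\sigma_{00}=\varrho^2\sigma_{11}+\beta^2,\qquad\beta^2\leq\sigma_{11}\leq C .
\]
So $\theta$ is a Lipschitz function of $(\sigma_{ij})$, uniformly in $m$. Let $T$ be the value at $(s_{ij})$ of a Lipschitz extension of this function.

The means $\mu^\theta_\ell$ cancel in $s_{ij}$, and three kinds of terms remain.
\begin{itemize}
\item The term quadratic in $X^\circ$ has mean $\sigma_{ij}+O(1/n)$. Its variance is $O(1/(nm))$, because the covariances of $X^\circ$ decay geometrically.
\item The term quadratic in $\delta$ is at most $\Delta^2/m$ in absolute value.
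\item A mixed term has the form $m^{-1}\big(K_n^{-1}\sum_k\langle\delta_k,X_k^\circ\rangle-\langle\bar\delta,\bar X^\circ\rangle\big)$, with vectors in $\RR^m$ and bars denoting averages over $k$. The summands are martingale differences with variance at most $C\Delta^2$, and $\EE|\bar X^\circ|^2\leq Cm/n$. So the $L^1$ norm of this term is at most $C\Delta/\sqrt{nm}\leq C(\Delta^2/m+1/n)$.
\end{itemize}
Consequently
\begin{equation}\label{est}
 \EE|T-\theta|\leq C\big((nm)^{-1/2}+\Delta^2/m\big).
\end{equation}

If $n\vare^4\leq1$, put $\lambda:=-\log(n\vare^4)$ and
\[
 m:=\max\big\{1,\min\{L_n-1,\lfloor\lambda/(4C_0)\rfloor\}\big\}.
\]
Then $m$ is of order $m_n$. By \eqref{dev} we may take $\Delta^2\leq Cn^{-1/2}\ee^{-\lambda/4}\leq C(nm)^{-1/2}$, so \eqref{est} is the required bound. If $n\vare^4>1$ and $j_n<4$, then \eqref{est} with $m=1$ suffices.

If $j_n\geq4$, apply Lemma \ref{var} with $j:=\lfloor j_n/4\rfloor$ to $X_{k,0}$, to $X_{k,1}$ and to their sum. Since $n^{-1/(2j)}\leq\vare^2/\log^2n$ and $j\leq\log n$, the three conditional variances are estimated with mean error at most $C\vare^2/j_n$. They equal $\beta^2$, $\beta^2(1+\varrho^2)$ and $\beta^2(2+2\varrho+\varrho^2)$, and $\theta$ is a Lipschitz function of them. This completes the upper bound.

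\emph{Lower bound.} Fix $\bb\in\mathcal B$ and an interior point $\theta=(\beta,\varrho)$ of $\Theta$. For small $t>0$ let $\theta':=(\beta',\varrho)$, where $\beta'^2=\beta^2-t^2$. Terms with maturity index $-1$ are read as zero. By \eqref{hjm},
\[
 a_\ell^\theta:=\mu_\ell^\theta-\varrho\mu_{\ell-1}^\theta=\frac{\beta^2}2\sum_{i=0}^{2\ell}\varrho^i-\beta\sum_{i=\ell}^Jb_i\varrho^{i-\ell},
\]
so $|a_\ell^\theta-a_\ell^{\theta'}|\leq Ct^2$. Let $m\geq0$ and $j\geq1$ be integers. Let $V_{k,\ell}$ be independent copies of the variable in Lemma \ref{quad}, independent of the field. For each realisation of them, consider model \eqref{model} with parameter $\theta'$ and the deterministic drift defined by
\[
 \mu_{k,\ell}-\varrho\mu_{k,\ell-1}=\begin{cases}a_\ell^{\theta'}&\text{if }\ell<m,\\ a_\ell^\theta+tV_{k,\ell}&\text{if }\ell\geq m.\end{cases}
\]

We first check that this market belongs to $\cP(\theta',\vare)$ for suitable $t$, $j$, $m$. For fixed $k$, the sequence $u_\ell:=c_{k,\ell}-c_\ell^{\theta'}$ vanishes for $\ell\leq m$, and its increments are bounded by $Ct\sqrt j$. Let $\QQ$ have density $Z_k^{\bb}$. Under $\QQ$ the sequence $\exp\{G_{k,\ell}-c_\ell^{\theta'}\}$ has the law of $(N_\ell)$ in Lemma \ref{peak}. If $F$ is given by Lemma \ref{stab} under $\QQ$, then $Z_k:=Z_k^{\bb}F$ is a pricing kernel. It is independent of $\cF_{k-1}$, and
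\[
 \EE(Z_k-Z_k^{\bb})^2=\EE_\QQ\big(Z_k^{\bb}(F-1)^2\big)\leq C\|F-1\|_{L^4(\QQ)}^2 .
\]
Hence there are constants $\gamma,\gamma_1>0$ such that all these laws lie in $\cP(\theta',\vare)$ provided that
\begin{equation}\label{adm}
 t\sqrt j\leq\gamma_1\min\{1,\vare\ee^{\gamma m}\}.
\end{equation}

Let $P'$ be the mixture of these laws over $V$, and let $P\in\cP(\theta,0)$ be the law with drift $\mu^\theta$. The sample is a function of the variables $X_{k,\ell}-\varrho X_{k,\ell-1}$, $k\leq K_n$, $\ell<K_n+L_n$. These are independent under both laws. Under $P$ they are $\cN(a_\ell^\theta,\beta^2)$. Under $P'$, those with $\ell<m$ are $\cN(a_\ell^{\theta'},\beta'^2)$, and each contributes $O(t^4)$ to the Kullback--Leibler divergence. The others have the law of $a_\ell^\theta+tV+\beta'\eta$. By Pinsker's inequality and Lemma \ref{quad}, the total variation distance between the two laws of the sample is at most
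\begin{equation}\label{tv}
 Ct^2\sqrt{n\min\{m,n\}}+Cn^2(Ct)^{2j}.
\end{equation}
If \eqref{adm} holds and \eqref{tv} is at most $1/2$, then every estimator satisfies
\[
 \EE_P|T-\theta|+\EE_{P'}|T-\theta'|\geq|\beta-\beta'|/2\geq t^2/C .
\]
We make two choices, in which $\gamma_2>0$ is a sufficiently small constant.

First take $j=5$, $t=\gamma_2(nm_n)^{-1/4}$ and $m=\lceil\gamma^{-1}\log(\ee+n^{-1}\vare^{-4})\rceil$. For $\vare=0$ this means $m=\infty$, that is, no perturbation. We have $\ee^{-\gamma m}\leq\min\{1,n\vare^4\}\leq n^{1/4}\vare$, so \eqref{adm} holds. The bound \eqref{tv} is at most $C\gamma_2^2+Cn^{-1/2}$. So the minimax risk is at least $(nm_n)^{-1/2}/C$.

Second, for $\vare>0$ take $m=0$, $j=\lceil6j_n\rceil$ and $t=\gamma_2\vare/\sqrt j$. Again \eqref{adm} holds. With $\Lambda:=\log(\vare^{-1}\log n)$ we have
\[
 \log(j/\vare^2)\geq\log(j_n/\vare)=\Lambda-\log\Lambda\geq\Lambda/2 .
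\]
Thus $(Ct)^{2j}\leq(\vare^2/j)^j\leq n^{-3}$, and \eqref{tv} is at most $C/n$. So the minimax risk is also at least $\vare^2/(C\max\{1,j_n\})$.
\proofend

\section*{Appendix B}
\renewcommand{\thesection}{B}
\setcounter{equation}{0}
\setcounter{lemma}{0}

This appendix collects the general tools. Throughout, $G$ is a centred Gaussian sequence with $G_0=0$ which satisfies \eqref{nondeg}. We write $v_\ell:=\Var G_\ell$ and
\[
 d_{\ell,m}:=\Var(G_\ell-G_m)\geq\alpha|\ell-m| .
\]

\begin{lemma}\label{shift}
Let $h_0=0$ and $D:=\sum_j(h_{j+1}-h_j)^2<\infty$. Then the laws of $G+h$ and $G$ are equivalent. For measurable $\Phi\geq0$ and $r>1$,
\[
 \EE\Phi(G+h)\leq\ee^{D/(2\alpha(r-1))}\big(\EE\Phi(G)^r\big)^{1/r}.
\]
\end{lemma}

\noindent\textbf{Proof.}
By \eqref{nondeg}, the linear functional $G_\ell\mapsto h_\ell$ on the span of the $G_\ell$ in $L^2$ has norm at most $\sqrt{D/\alpha}$. So $h_\ell=\Cov(G_\ell,\xi)$ for some $\xi$ in the closed span, with $\Var\xi\leq D/\alpha$. Under the density $\exp\{\xi-\frac12\Var\xi\}$ the sequence $G$ has the law of $G+h$. Now apply H\"older's inequality.
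\proofend

\begin{lemma}\label{peak}
Let $N_\ell:=\exp\{G_\ell-v_\ell/2\}$. Let $\PP_\ell$ be the measure with density $N_\ell$, and $\EE_\ell$ its expectation. The first index $\tau$ at which $N_\ell$ is maximal exists a.s., and
\[
 \EE_\ell(N_m/N_\ell)^t=\ee^{-t(1-t)d_{\ell,m}/2},\qquad\PP_\ell(\tau=m)\leq\ee^{-d_{\ell,m}/8}.
\]
For $s>0$, the events
\[
 A_\ell:=\big\{N_m\leq\ee^{-s-d_{\ell,m}/4}N_\ell\text{ for all }m\neq\ell\big\}\subset\{\tau=\ell\}
\]
have $\PP_\ell(A_\ell)$ bounded below by a positive constant depending only on $\alpha$ and $s$.
\end{lemma}

\noindent\textbf{Proof.}
Under $\PP_\ell$ the sequence $G$ is Gaussian with unchanged covariance, and $\log(N_m/N_\ell)$ has law $\cN(-d_{\ell,m}/2,d_{\ell,m})$. This gives the moment formula. In particular $\sum_m\EE N_m^{1/2}<\infty$, so $N_m\to0$ a.s. Since $N_0=1$, the index $\tau$ exists. Markov's inequality with $t=1/2$ gives the bound on $\PP_\ell(\tau=m)$. With $t=1/4$ it gives
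\[
 \PP_\ell\big(N_m>\ee^{x-d_{\ell,m}/4}N_\ell\big)\leq\ee^{-x/4-d_{\ell,m}/32}.
\]
Choose $x=x(\alpha)>0$ so that these bounds sum over $m\neq\ell$ to at most $1/2$. Let $h_0=0$ and $h_m-h_\ell=-(x+s)$ for all $m\neq\ell$. Then $G+h$ satisfies the inequalities defining $A_\ell$ with $\PP_\ell$-probability at least $1/2$. Lemma \ref{shift} with $r=2$ and $D\leq2(x+s)^2$ yields $\PP_\ell(A_\ell)\geq\frac14\ee^{-2(x+s)^2/\alpha}$.
\proofend

\begin{lemma}\label{glue}
Let $R_m>0$, $Z_0>0$ and $W_\ell\geq0$ be random variables such that for all $m\in\ZZ_+$,
\[
 \EE Z_0R_m\leq\tfrac14,\qquad\EE W_mR_m=1,\qquad\sum_{\ell\neq m}\EE W_\ell R_m\leq\tfrac14 .
\]
Then there are $x_\ell\in[0,1]$ such that $Z:=Z_0+\sum_\ell x_\ell W_\ell$ satisfies $\EE ZR_m=1$ for all $m$.
\end{lemma}

\noindent\textbf{Proof.}
The map $x\mapsto\big(1-\EE Z_0R_m-\sum_{\ell\neq m}x_\ell\EE W_\ell R_m\big)_m$ sends $[0,1]^{\ZZ_+}$ into itself and is a contraction in the supremum norm. Take its fixed point.
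\proofend

The next lemma is the main step in the lower bound of Theorem \ref{rate}. It shows that a uniformly small change of the drift needs only a small change of the kernel, however many maturities are affected.

\begin{lemma}\label{stab}
There are $\delta_0,\gamma,C>0$, depending only on $\alpha$, with the following property. Let $m\in\ZZ_+$, let $u_\ell=0$ for $\ell\leq m$, and let $|u_{\ell+1}-u_\ell|\leq\delta\leq\delta_0$ for all $\ell$. Then there is a function $F>0$ of $G$ with
\[
 \EE FN_\ell=\ee^{u_\ell}\quad\text{for all }\ell,\qquad\|F-1\|_4\leq C\delta\ee^{-\gamma m}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\gamma:=\alpha/128$ and $\delta_0\leq\gamma$. Put $t_\ell:=\ee^{u_\ell}$ and $w_\ell:=\ee^{-\gamma(m-\ell)^+}$. The ratio $t_\ell/t_i$ equals one unless $|\ell-i|\geq(m-i)^+$. Hence
\begin{equation}\label{ratio}
 |t_\ell/t_i-1|\leq\delta|\ell-i|\ee^{2\gamma|\ell-i|}w_i .
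\end{equation}
In the notation of Lemma \ref{peak}, we look for $F$ of the form
\[
 F=t_\tau+\sum_\ell x_\ell t_\ell\frac{\one_{A_\ell}}{\PP_\ell(A_\ell)} .
\]
The equations $\EE FN_i=t_i$ read $x+Hx=y$. Here $y_i:=1-\EE_i(t_\tau/t_i)$, $H_{i,i}:=0$, and for $\ell\neq i$,
\[
 0\leq H_{i,\ell}:=\frac{t_\ell\,\EE(N_i;A_\ell)}{t_i\,\PP_\ell(A_\ell)}\leq\ee^{-s-(\alpha/4-\gamma)|\ell-i|}.
\]
By \eqref{ratio} and Lemma \ref{peak}, $|y_i|\leq C\delta w_i$. Since $w_\ell/w_i\leq\ee^{\gamma|\ell-i|}$, we can choose $s=s(\alpha)$ so that $H$ has norm at most $1/2$ for the norm $\sup_\ell|x_\ell|/w_\ell$. So there is a solution with $|x_\ell|\leq C\delta w_\ell$.

As $A_\ell\subset\{\tau=\ell\}$, we get $|F/t_\tau-1|\leq C\delta w_\tau$. Thus $F>0$ if $\delta_0$ is small. Together with \eqref{ratio} for $i=0$, this also gives
\[
 |F-1|\leq C\delta(1+\tau)\ee^{2\gamma\tau}\ee^{-\gamma m}.
\]
The $L^4$ bound follows, because $\PP(\tau=\ell)\leq\ee^{-\alpha\ell/8}$ and $8\gamma<\alpha/8$.
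\proofend

The last two lemmas adapt arguments of \cite{Kot,WY}. We include the proofs because we need predictable means and bounds that are uniform in $\vare$.

\begin{lemma}\label{var}
Let $A\geq1$ and $0<\vare\leq1$ be known. Let $U_k=a_k+\sigma\zeta_k$, $1\leq k\leq N$, where $a_k$ is $\cF_{k-1}$-measurable, and $\zeta_k$ is $\cF_k$-measurable, standard normal and independent of $\cF_{k-1}$. Suppose that $0\leq\sigma\leq A$ and $|a_k-a|\leq A\vare$ for an unknown constant $a\in[-A,A]$. For every $j\in\NN$ there is an estimator with
\[
 \EE|\widehat\sigma^2-\sigma^2|\leq C\big(\vare^2/j+jN^{-1/(2j)}\big),
\]
where $C$ depends only on $A$.
\end{lemma}

\noindent\textbf{Proof.}
Consider the pairs $(\pi,s)$, where $0\leq s\leq A$ and $\pi$ is a probability measure on some interval $[z-A\vare,z+A\vare]$ with $|z|\leq A$. The discrepancy of a pair is the largest absolute difference between a moment of $\pi*\cN(0,s^2)$ of order at most $2j$ and the corresponding empirical moment of the $U_k$. From a countable dense family, choose $(\widehat\pi,\widehat\sigma)$ with discrepancy within $N^{-1/2}$ of the infimum.

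Let $D$ be the discrepancy of the pair formed by the empirical law of the $a_k$ and $\sigma$. Each difference entering $D$ is an average of martingale differences, so $\EE D\leq(Cj)^jN^{-1/2}$.

Label these two pairs $(\pi_1,s_1)$ and $(\pi_2,s_2)$ so that $w:=s_2^2-s_1^2\geq0$. Let $z$ be the centre of the interval carrying $\pi_1$. With $\zeta$ standard normal, the polynomial $\Pi(x):=\EE(x-z+\mathrm is_1\zeta)^{2j}$ has real coefficients whose absolute values sum to at most $(Cj)^j$. It satisfies $\EE\Pi(x+s_1\zeta)=(x-z)^{2j}$. So its integral against $\pi_1*\cN(0,s_1^2)$ is at most $(A\vare)^{2j}$. Its integral against $\pi_2*\cN(0,s_2^2)$ is
\[
 \int\EE(x-z+\sqrt w\,\zeta)^{2j}\,\pi_2(dx)\geq w^j(2j-1)!!\geq(wj/\ee)^j .
\]
Therefore $(wj/\ee)^j\leq(A\vare)^{2j}+(Cj)^j(2D+N^{-1/2})$. Take $j$th roots and use Jensen's inequality.
\proofend

\begin{lemma}\label{quad}
For every $j\in\NN$ there is a random variable $V$ with $|V|\leq2\sqrt j$ and the following property. If $\eta$ is an independent standard normal variable and $0<t\leq s/2$, then the total variation distance between the law of $tV+s\eta$ and $\cN(0,s^2+t^2)$ is at most $(t/s)^{2j}$.
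\end{lemma}

\noindent\textbf{Proof.}
Let the law of $V$ be the $j$-point Gauss quadrature rule for $\cN(0,1)$. Its nodes are the zeros of the monic Hermite polynomial $\mathrm{He}_j$, which lie in $[-2\sqrt j,2\sqrt j]$. The law is symmetric, and $\EE V^i=\EE\eta^i$ for $i<2j$. For even $i$, the quadrature remainder formula gives $0\leq\EE V^i\leq\EE\eta^i\leq\sqrt{i!}$.

At the point $sx$, the densities of the two laws with respect to $\cN(0,s^2)$ differ by
\[
 \sum_{i\geq2j}(t/s)^i\,(\EE V^i-\EE\eta^i)\,\frac{\mathrm{He}_i(x)}{i!}.
\]
Since $\EE|\mathrm{He}_i(\eta)|\leq\sqrt{i!}$, the distance is at most $\frac12\sum_{i\geq2j}(t/s)^i\leq(t/s)^{2j}$.
\proofend

\begin{thebibliography}{99}

\bibitem{AT} {\sc Adler, R. J.} and {\sc Taylor, J. E.} (2007),
{\em Random Fields and Geometry}, Springer, New York.

\bibitem{BL} {\sc Bernardo, A. E.} and {\sc Ledoit, O.} (2000),
{\em Gain, loss, and asset pricing}, Journal of Political Economy, {\bf 108}, 144--172.

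\bibitem{BS} {\sc Brannath, W.} and {\sc Schachermayer, W.} (1999),
{\em A bipolar theorem for $L^0_+(\Omega,\cF,\PP)$}, S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Mathematics, {\bf 1709}, 349--354.

\bibitem{CKT} {\sc Cuchiero, C.}, {\sc Klein, I.} and {\sc Teichmann, J.} (2014),
{\em A new perspective on the fundamental theorem of asset pricing for large financial markets}, arXiv:1412.7562.

\bibitem{DMW} {\sc Dalang, R. C.}, {\sc Morton, A.} and {\sc Willinger, W.} (1990),
{\em Equivalent martingale measures and no-arbitrage in stochastic securities market models}, Stochastics and Stochastics Reports, {\bf 29}, 185--201.

\bibitem{DLNT} {\sc Damek, E.}, {\sc Lata{\l}a, R.}, {\sc Nayar, P.} and {\sc Tkocz, T.} (2015),
{\em Two-sided bounds for $L_p$-norms of combinations of products of independent random variables}, Stochastic Processes and their Applications, {\bf 125}, 1688--1713.

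\bibitem{DIR} {\sc Dybvig, P. H.}, {\sc Ingersoll, J. E.} and {\sc Ross, S. A.} (1996),
{\em Long forward and zero-coupon rates can never fall}, Journal of Business, {\bf 69}, 1--25.

\bibitem{FP} {\sc F\"ul\"op, E.} and {\sc Pap, G.} (2007),
{\em Asymptotically optimal tests for a discrete time random field HJM type interest rate model}, Acta Scientiarum Mathematicarum, {\bf 73}, 637--661.

\bibitem{GPZ} {\sc G\'all, J.}, {\sc Pap, G.} and {\sc Zuijlen, M. v.} (2006),
{\em Forward interest rate curves in discrete time settings driven by random fields}, Computers \& Mathematics with Applications, {\bf 51}, 387--396.

\bibitem{GPZ14} {\sc G\'all, J.}, {\sc Pap, G.} and {\sc Zuijlen, M. v.} (2014),
{\em Joint ML estimation of all parameters in a discrete time random field HJM type interest rate model}, arXiv:1401.3191.

\bibitem{Gol} {\sc Goldstein, R. S.} (2000),
{\em The term structure of interest rates as a random field}, Review of Financial Studies, {\bf 13}, 365--384.

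\bibitem{HJa} {\sc Hansen, L. P.} and {\sc Jagannathan, R.} (1997),
{\em Assessing specification errors in stochastic discount factor models}, Journal of Finance, {\bf 52}, 557--590.

\bibitem{HJM} {\sc Heath, D.}, {\sc Jarrow, R.} and {\sc Morton, A.} (1992),
{\em Bond pricing and the term structure of interest rates: a new methodology for contingent claims valuation}, Econometrica, {\bf 60}, 77--105.

\bibitem{KP} {\sc Kardaras, C.} and {\sc Platen, E.} (2009),
{\em On the Dybvig--Ingersoll--Ross theorem}, arXiv:0901.2080.

\bibitem{Ken} {\sc Kennedy, D. P.} (1994),
{\em The term structure of interest rates as a Gaussian random field}, Mathematical Finance, {\bf 4}, 247--258.

\bibitem{KST} {\sc Klein, I.}, {\sc Schmidt, T.} and {\sc Teichmann, J.} (2013),
{\em When roll-overs do not qualify as num\'eraire: bond markets beyond short rate paradigms}, arXiv:1310.0032.

\bibitem{Kot} {\sc Kotekal, S.} (2024),
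{\em Variance estimation in compound decision theory under boundedness}, Advances in Neural Information Processing Systems, {\bf 37}.

\bibitem{QW} {\sc Qualls, C.} and {\sc Watanabe, H.} (1971),
{\em An asymptotic 0--1 behavior of Gaussian processes}, Annals of Mathematical Statistics, {\bf 42}, 2029--2035.

\bibitem{SS} {\sc Santa-Clara, P.} and {\sc Sornette, D.} (2001),
{\em The dynamics of the forward interest rate curve with stochastic string shocks}, Review of Financial Studies, {\bf 14}, 149--185.

\bibitem{She} {\sc Shepp, L. A.} (1965),
{\em Distinguishing a sequence of random variables from a translate of itself}, Annals of Mathematical Statistics, {\bf 36}, 1107--1112.

\bibitem{WY} {\sc Wu, Y.} and {\sc Yang, P.} (2020),
{\em Optimal estimation of Gaussian mixtures via denoised method of moments}, Annals of Statistics, {\bf 48}, 1981--2007.

\end{thebibliography}
\end{document}
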